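# EXACT DEVIATION CONSTANTS FOR POINTWISE ESTIMATION IN REGRESSION MODELS WITH FINITE, POSSIBLY UNKNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

A derivative $D_\gamma m(x_0)$ of a regression function on $\mathbb R^d$ is estimated from independent observations. The function has known smoothness $\beta$ and Hölder constant $L$. The errors need only have continuous conditional variances bounded by $V$. The covariables, random or not, satisfy the condition of Liese and Steinke at the relevant bandwidth. For error probabilities $e^{-\tau t_n}$, where $t_n\to\infty$ and $t_n=o(n)$, we characterize all asymptotic error bounds that one estimator can satisfy simultaneously on an arbitrary set of triples $(L,V,\tau)$. In particular, for given $L$ and $\tau$, the optimal constant can be attained without knowing $V$ if and only if $\beta\ge 4d+9|\gamma|$. Otherwise the loss is an explicit factor. For known $L$ and $V$ we also find the best tail exponent, with its constant, of a single rate optimal estimator.

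## 1. INTRODUCTION

Consider independent vectors $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, with

$$\mathbb E[Y_i\mid X_i=x]=m(x),\qquad \mathbb V[Y_i\mid X_i=x]=v_i(x).$$

The distribution $\mu_i$ of $X_i$ may depend on $i$ and may be a point mass. We estimate $\kappa=D_\gamma m(x_0)$. Let $\mathcal P_n(L,V)$ be the class of models in which, near $x_0$, the function $m$ has smoothness $\beta>|\gamma|$ with Hölder constant $L$, and the $v_i$ are continuous and at most $V$. Put

$$r=\frac{\beta-|\gamma|}{2\beta+d}\in\Big(0,\frac12\Big).$$

Stone [18] found the optimal rate $n^{-r}$ for i.i.d. observations. Liese and Steinke [14, Theorem 8] obtained it under a local condition on the average of the $\mu_i$. In terms of

$$\Pi(C)=\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n(L,V)}P\big(n^r|\widehat\kappa_n-\kappa|>C\big),\tag{1}$$

they show that $\Pi(C)\to0$ for local polynomial estimators, and that $\Pi(C)\ge\frac14\exp(-aC^{1/r})$ for some $a>0$ and all estimators. They give no matching upper bound. Gaïffas [7] later found the rates for degenerate designs.

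Exact constants for deviation probabilities under Gaussian errors go back to Korostelev [10]; see also Korostelev and Leonov [11]. For errors with two moments and Lipschitz regression functions, Ben-Hamou and Guyader [1] proved exponential deviation bounds that are optimal up to constant factors. Their estimators are tuned with the variance bound and a design constant, and they ask whether this can be avoided.

More is known about the estimation of a mean. Catoni [3] attained the Gaussian constant for known variance, and Lee and Valiant [12] showed that the variance need not be known. Devroye et al. [4] showed that one cannot dispense with both the variance and the confidence level. Other moment classes are studied by van Parys and Zwart [16].

This paper sharpens the theorem of Liese and Steinke to a description of all attainable constants. We keep their class of distributions and their type of design condition, and $\beta$ is known throughout. There are three results.

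- Let $t_n\to\infty$ and $t_n=o(n)$. A family of error bounds, indexed by $L$, $V$ and the error probability $e^{-\tau t_n}$, is attainable by one estimator if and only if every two of its members satisfy an explicit inequality (Theorem 8).
- In the same regime, with $L$ and $\tau$ given, the analogue of the theorem of Lee and Valiant holds exactly when $r\ge4/9$. For $r<4/9$ we compute the factor that is lost (Theorem 10). The estimator does not use the design distribution either. Under our design condition this is a sharp asymptotic answer to the question in [1].
- Under the assumptions of [14], with $L$ and $V$ known, the best possible behaviour in (1) is $\Pi(C)=\exp\{-(a^*+o(1))C^{1/r}\}$, and we identify $a^*$ (Theorem 11).

Section 2 constructs the estimators and states the upper bounds. Section 3 contains the lower bounds and the main results. Section 4 comments on their scope, and Section 5 supplies the remaining proofs.

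## 2. THE ESTIMATORS

Take $x_0=0$ and fix an open neighbourhood $U$ of $0$. Write $\beta=s+\eta$ with an integer $s\ge|\gamma|$ and $0<\eta\le1$. For a function $g$ of class $\mathbf C^s$ put

$$Tg=D_\gamma g(0),\qquad [g]=\max_{|\alpha|=s}\ \sup_{x\ne y}\frac{|D_\alpha g(x)-D_\alpha g(y)|}{\|x-y\|^\eta},$$

where $x,y$ range over the domain of $g$. Let $\mathcal F_L=\{m\in\mathbf C^s(U):[m]\le L\}$. For a fixed design $\mu_1,\mu_2,\dots$, the class $\mathcal P_n(L,V)$ is defined by $m|_U\in\mathcal F_L$ and by the requirement that each $v_i$ be continuous and at most $V$ on $U$.

Set $\overline\mu_n=n^{-1}\sum_{i\le n}\mu_i$ and $h_n(t)=(t/n)^{1/(2\beta+d)}$. Let $C_{00}$ be the space of continuous functions on $\mathbb R^d$ with compact support. We say that *(D) holds for a sequence* $t_n\ge1$ if $t_n=o(n)$ and there is a number $f>0$ such that, with $h=h_n(t_n)$,

$$\lim_{n\to\infty}h^{-d}\int w(x/h)\,\overline\mu_n(dx)=f\int w(z)\,dz\qquad\text{for all }w\in C_{00}.\tag{D}$$

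For a constant sequence this is condition (16) of [14] at the bandwidth used there, and the value of the constant does not matter. Errors will be measured in units of

$$\psi_n(t)=\Big(\frac{t}{nf}\Big)^r .$$

**Example 1.** If the $\overline\mu_n$ have densities $f_n$ that are equicontinuous at $0$, and $f_n(0)\to f>0$, then (D) holds whenever $1\le t_n=o(n)$. It also holds at interior points of a regular grid with mesh $o(h_n(t_n))$. See [14, Examples 1 and 2].

The smoothness enters the constants through the optimal recovery problem of Donoho [5] and Donoho and Low [6],

$$A=\sup\Big\{Tg:\ g\in\mathbf C^s(\mathbb R^d),\ [g]\le1,\ \int g^2\le1\Big\}.$$

Lemma 6 shows that $0<A<\infty$. The substitution $g\mapsto Mb^\beta g(\cdot/b)$ gives, for $M,E>0$,

$$\sup\Big\{Tg:\ [g]\le M,\ \int g^2\le E\Big\}=AM^{1-2r}E^r.\tag{2}$$

The errors enter through

$$J_\lambda(V_1,V_2)=\frac{\lambda V_1+(1-\lambda)V_2-V_1^\lambda V_2^{1-\lambda}}{(V_1-V_2)^2},\qquad0<\lambda<1,$$

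extended continuously by $J_\lambda(V,V)=\lambda(1-\lambda)/(2V)$. For $\theta_l=(L_l,V_l,\tau_l)\in(0,\infty)^3$, $l=1,2$, define

$$\Delta(\theta_1,\theta_2)=\inf_{0<\lambda<1}\frac{\lambda\tau_1+(1-\lambda)\tau_2}{J_\lambda(V_1,V_2)},\qquad
\Omega(\theta_1,\theta_2)=A(L_1+L_2)^{1-2r}\Delta(\theta_1,\theta_2)^r.\tag{3}$$

**Lemma 2.** (a) The functions $\Delta$ and $\Omega$ are positive and continuous. If $V_1=V_2=V$, then $\Delta=2V(\sqrt{\tau_1}+\sqrt{\tau_2})^2$.

(b) Given $\lambda,V_1,V_2$, there are $b_1,b_2>0$ with $b_1V_1+b_2V_2=1/J_\lambda(V_1,V_2)$ such that

$$q_1(u)=1+\frac{u+b_1u^2/4}{\lambda},\qquad q_2(u)=1+\frac{-u+b_2u^2/4}{1-\lambda}$$

are positive and satisfy $q_1^\lambda q_2^{1-\lambda}\ge1$ on $\mathbb R$.

For $\lambda=1/2$ and $V_1=V_2$, part (b) is the inequality behind Catoni's estimator [3]. In general it can be read as a limiting dual form of Nishiyama's result [15] that two-point laws minimize these divergences for given means and variances. We prove it directly in Section 5.

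Let $\Phi$ be the set of rational linear combinations of the functions $(b-\|\cdot-z\|)_+$ with rational $b>0$ and $z\in\mathbb Q^d$. By mollification, the members of $\Phi$ supported in a given ball are dense in $L^2$ of that ball. Enumerate as $(\phi_k,c_k)$, $k\ge1$, all pairs with $\phi_k\in\Phi$ and rational $c_k>1/4$.

For a candidate $m\in\mathbf C^s(U)$ put $e_i=Y_i-m(X_i)$ and $w_{ijk}=h_n(j)^\beta\phi_k(X_i/h_n(j))$. Following the method of mixtures [17], define

$$E_n(m,V)=\sum_{j,k}\frac{2^{-k}}{j(j+1)}\prod_{i=1}^n\big(1+w_{ijk}e_i+c_kw_{ijk}^2e_i^2\big)\exp\big(-c_kVw_{ijk}^2\big).\tag{4}$$

The sum runs over those $1\le j,k\le n$ for which $h_n(j)\operatorname{supp}\phi_k\subset U$. Factors with $X_i\notin U$ are equal to $1$. Put

$$\mathcal C_n(L,V,t)=\{m\in\mathcal F_L:\ E_n(m,V)<2e^{t}\}.$$

All factors in (4) are positive. If $m$ is the regression function of $P\in\mathcal P_n(L,V)$, then, given the covariables, the $n$ factors of each product are independent with expectation at most $1$. Markov's inequality gives

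$$P\big(m\notin\mathcal C_n(L,V,t)\big)\le\tfrac12e^{-t}.\tag{5}$$

The next statement limits the disagreement between two of these sets. It holds for all values of the responses.

**Proposition 3.** Let $f,\varepsilon>0$ and let $\Theta_0\subset(0,\infty)^3$ be compact. There is $t_0\ge1$ with the following property. If (D) holds with this $f$ for a sequence $t_n\ge t_0$, then there are events $\mathcal G_n$, determined by the covariables, with $t_n^{-1}\log P(\mathcal G_n^c)\to-\infty$. For large $n$, on $\mathcal G_n$,

$$|Tm_1-Tm_2|\le(1+\varepsilon)\,\Omega(\theta_1,\theta_2)\,\psi_n(t_n)\tag{6}$$

for all $\theta_l\in\Theta_0$ and all $m_l\in\mathcal C_n(L_l,V_l,\tau_lt_n)$, $l=1,2$.

The proof is deferred to Section 5. To estimate $f$, fix a nonnegative $w_0\in C_{00}$ with integral $1$ and set

$$\nu_{n,t}=\frac1{nh_n(t)^d}\sum_{i=1}^n\delta_{X_i/h_n(t)},\qquad
\widehat\psi_n(t)=\Big(\frac{t}{1+n\int w_0\,d\nu_{n,t}}\Big)^r .$$

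Under (D), and with $h=h_n(t_n)$, the variables $w(X_i/h)$, $w\in C_{00}$, are bounded and their variances sum to $O(nh^d)$. Moreover $nh^d/t_n=h^{-2\beta}\to\infty$. Bernstein's inequality therefore gives

$$t_n^{-1}\log P\Big(\Big|\int w\,d\nu_{n,t_n}-f\int w\Big|>\varepsilon\Big)\to-\infty\qquad(\varepsilon>0).\tag{7}$$

In particular, the event $|\widehat\psi_n(t_n)/\psi_n(t_n)-1|>\varepsilon$ is negligible in the same sense.

Both of our estimators intersect intervals, a device familiar from Lepski [13], Goldenshluger and Nemirovski [8], and [4].

*The first estimator.* Let a set $\Theta\subset(0,\infty)^3$, a function $\rho:\Theta\to(0,\infty)$ and a sequence $t_n$ be given. Let $I_k\subset\mathbb R$ be the intersection of all closed intervals with centre $Tm$ and radius $(1+1/k)\rho(\theta)\widehat\psi_n(t_n)$, where

$$\theta=(L,V,\tau)\in\Theta\cap[1/k,k]^3,\qquad m\in\mathcal C_n(L,V,\tau t_n).$$

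The $I_k$ decrease. Take the largest $k\le n$ with $I_k\neq\emptyset$, and let $\widehat\kappa_n$ be the point of $I_k$ nearest to $0$. If there is no such $k$, put $\widehat\kappa_n=0$.

*The second estimator.* Let $L,V$ be given, and put

$$B=A(2L)^{1-2r}(2V)^r,\qquad a^*=fB^{-1/r}.\tag{8}$$

For integers $1\le i\le j\le n$, let $d_{ij}$ be the supremum of $|Tm-Tm'|$ over $m\in\mathcal C_n(L,V,i)$ and $m'\in\mathcal C_n(L,V,j)$, with $\sup\emptyset=0$. Put

$$R_j=\max\Big\{B\widehat\psi_n(j),\ \max_{i\le j}\big(d_{ij}-B\widehat\psi_n(i)\big)\Big\}.$$

Then $R_i+R_j\ge d_{ij}$. Hence the intervals $[Tm-R_j,Tm+R_j]$ with $m\in\mathcal C_n(L,V,j)$ and $R_j<\infty$ meet pairwise. The infimum $\widetilde\kappa_n$ of their right endpoints lies in all of them. If there is no such interval, put $\widetilde\kappa_n=0$.

For fixed $m$, both $E_n(m,V)$ and $\widehat\psi_n$ are continuous in the data. Thus the $d_{ij}$, the extreme values of $T$ on each $\mathcal C_n$, and the endpoints defining the $I_k$ are semicontinuous, and both estimators are measurable. Neither uses $f$ or the $\mu_i$.

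**Theorem 4.** (a) Let (D) hold for a sequence $t_n\to\infty$, and assume

$$\rho(\theta_1)+\rho(\theta_2)\ge\Omega(\theta_1,\theta_2)\qquad\text{for all }\theta_1,\theta_2\in\Theta.\tag{9}$$

Then for every $\theta=(L,V,\tau)\in\Theta$, every $\varepsilon>0$ and all large $n$,

$$\sup_{P\in\mathcal P_n(L,V)}P\big(|\widehat\kappa_n-\kappa|>(1+\varepsilon)\rho(\theta)\psi_n(t_n)\big)\le e^{-\tau t_n}.\tag{10}$$

(b) Let (D) hold for constant sequences. Then the function (1) of $\widetilde\kappa_n$ satisfies

$$\limsup_{C\to\infty}C^{-1/r}\log\Pi(C)\le-a^*.$$

This theorem is also proved in Section 5.

## 3. OPTIMAL CONSTANTS

We now show that neither part of Theorem 4 can be improved.

**Definition 5.** Let (D) hold for a sequence $t_n\to\infty$. A function $\rho:\Theta\to(0,\infty)$ is *attainable* if one sequence of estimators satisfies (10) for every $\theta\in\Theta$, every $\varepsilon>0$ and all $n\ge n_0(\theta,\varepsilon)$.

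Condition (D) concerns functions with compact support, so we need such functions in (2).

**Lemma 6.** We have $0<A<\infty$. The supremum in (2) does not change if $g$ is required to have compact support.

Proof. Clearly $A>0$. Let $[g]\le1$ and $\int g^2\le1$. On any unit ball, $g$ differs by at most a constant from its Taylor polynomial of degree $s$ at the centre. This polynomial therefore has bounded $L^2$ norm on the ball, and hence bounded coefficients. So all $D_\alpha g$, $|\alpha|\le s$, are bounded on $\mathbb R^d$ by a constant independent of $g$. In particular $A<\infty$.

Let $0\le\zeta\le1$ be smooth, compactly supported and equal to $1$ near $0$. Put $g_R=g\,\zeta(\cdot/R)$ and apply Leibniz' rule to a derivative of order $s$. The term $\zeta(\cdot/R)D_\alpha g$ has $\eta$-Hölder constant at most $1+O(R^{-\eta})$. Every other term has supremum norm and Lipschitz constant $O(1/R)$. Thus $[g_R]\le1+o(1)$ as $R\to\infty$, while $Tg_R=Tg$ and $\int g_R^2\le1$. Normalizing and rescaling completes the proof. □

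Normal errors with different variances are easy to tell apart, so they do not give the required lower bound. We use errors whose variance is carried by rare jumps, together with the classical change of measure for two error exponents, cf. Hoeffding [9].

**Proposition 7.** Every attainable function satisfies (9).

Proof. Write $\rho_l=\rho(\theta_l)$ and suppose that $\rho_1+\rho_2<\Omega(\theta_1,\theta_2)$. We may assume $V_1\ne V_2$, because a slight decrease of $V_1$ preserves both this inequality and (10). By Lemma 6 there is a compactly supported $G$ with

$$[G]\le L_1+L_2,\qquad f\int G^2<\Delta(\theta_1,\theta_2),\qquad f^r\,TG>\rho_1+\rho_2 .$$

Choose $b>0$ so small that the function

$$\Gamma=\frac{|G|\max(|G|,b)}{(V_2-V_1)^2}\in C_{00}$$

satisfies

$$(V_2-V_1)^2f\int\Gamma<\Delta(\theta_1,\theta_2).\tag{11}$$

With $h=h_n(t_n)$ put

$$g=h^\beta G(\cdot/h),\qquad p=h^{2\beta}\Gamma(\cdot/h),\qquad m_1=-\frac{L_1\,g}{L_1+L_2},\qquad m_2=\frac{L_2\,g}{L_1+L_2}.$$

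For fixed $W>0$ and large $n$, let $Q_W$ be the law of independent pairs $(X_i,N_i)$, where $X_i$ has distribution $\mu_i$ and $N_i$ is conditionally Bernoulli with parameter $Wp(X_i)$. Define

$$Y_i=m_1(X_i)+\frac{g(X_i)}{(V_2-V_1)\,p(X_i)}\big(N_i-V_1p(X_i)\big),$$

with $Y_i=0$ if $p(X_i)=0$. This formula does not involve $W$.

Under $Q_{V_l}$ the regression function is $m_l$, and $[m_l]\le L_l$. The conditional variance is

$$V_l\,\min\{1,|G(x/h)|/b\}\,(1-V_lp(x)),$$

which is continuous and at most $V_l$. So the law of the data belongs to $\mathcal P_n(L_l,V_l)$.

Take $W=V_1^\lambda V_2^{1-\lambda}$ and $k_l=W\log(W/V_l)-W+V_l$. At $\lambda=1$ we have $k_1=0<k_2$, and at $\lambda=0$ we have $k_2=0<k_1$. Hence $k_1/\tau_1=k_2/\tau_2$ for some $\lambda\in(0,1)$, which we fix. Since

$$\lambda k_1+(1-\lambda)k_2=(V_2-V_1)^2J_\lambda(V_1,V_2),$$

the common ratio is at most $(V_2-V_1)^2/\Delta(\theta_1,\theta_2)$. By (11) there are numbers $\tau_l'$ with

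$$k_lf\int\Gamma<\tau_l'<\tau_l,\qquad l=1,2.$$

The variable $Z_l=\log(dQ_W/dQ_{V_l})$ is the sum of the independent terms

$$N_i\log\frac W{V_l}+(1-N_i)\log\frac{1-Wp(X_i)}{1-V_lp(X_i)}.$$

Under $Q_W$ such a term has conditional mean $k_lp(X_i)+O(p(X_i)^2)$ and conditional second moment $O(p(X_i))$. By (D), $\sum_i\mathbb E\,p(X_i)=t_n(f\int\Gamma+o(1))$. Chebyshev's inequality shows that $Z_l/t_n\to k_lf\int\Gamma$ in $Q_W$-probability.

Let $F_l$ be the event $|\widehat\kappa_n-Tm_l|>(1+\varepsilon)\rho_l\psi_n(t_n)$, where $\widehat\kappa_n$ attains $\rho$. Since $Tm_2-Tm_1=f^r\psi_n(t_n)\,TG$, the events $F_1$ and $F_2$ cover the sample space if $\varepsilon$ is small. But (10) gives

$$Q_W(F_l)\le Q_W(Z_l>\tau_l't_n)+e^{\tau_l't_n}Q_{V_l}(F_l)\to0,\qquad l=1,2,$$

a contradiction. □

This yields the main theorem.

**Theorem 8.** Let (D) hold for a sequence $t_n\to\infty$, $t_n=o(n)$, and let $\Theta\subset(0,\infty)^3$ be arbitrary. A function $\rho:\Theta\to(0,\infty)$ is attainable if and only if, for all $\theta_1,\theta_2\in\Theta$,

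$$\rho(\theta_1)+\rho(\theta_2)\ \ge\ A(L_1+L_2)^{1-2r}\Big(\inf_{0<\lambda<1}\frac{\lambda\tau_1+(1-\lambda)\tau_2}{J_\lambda(V_1,V_2)}\Big)^r .$$

In that case it is attained by the first estimator of Section 2, which does not depend on the design distribution.

Proof. Combine Theorem 4(a) and Proposition 7. □

If $\Theta$ is a single point, the smallest attainable value is

$$\rho^*(\theta)=\tfrac12\Omega(\theta,\theta)=AL^{1-2r}(2V\tau)^r .$$

For general nonempty $\Theta$, let $K(\Theta)$ be the smallest $K$ for which $K\rho^*$ is attainable on $\Theta$, and $K(\Theta)=\infty$ if there is none. This is the factor lost by not knowing $\theta$. By Theorem 8,

$$K(\Theta)=\sup_{\theta_1,\theta_2\in\Theta}\frac{\Omega(\theta_1,\theta_2)}{\rho^*(\theta_1)+\rho^*(\theta_2)}.\tag{12}$$

To evaluate it for unknown variance, define for $u>0$

$$\Lambda(u)=u\coth u-1+\log\frac{\sinh u}u,\qquad M(u)=\frac{u\sinh u}{2\Lambda(u)}.$$

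The following lemma is proved in Section 5.

**Lemma 9.** We have $\log M(u)=\frac29u^2+O(u^4)$ as $u\to0$. Moreover $M(u)\le\cosh^{9/4}(4u/9)$ for all $u>0$.

**Theorem 10.** Let (D) hold for a sequence $t_n\to\infty$, $t_n=o(n)$. Let some of the coordinates $L,V,\tau$ range over $(0,\infty)$, the others being fixed.

(a) If only $V$ varies, then

$$K(\Theta)=\sup_{u>0}\frac{M(u)^r}{\cosh(ru)},\qquad 2^{1-3r}\le K(\Theta)\le2^{1-2r},$$

and

$$K(\Theta)=1\iff r\ge\tfrac49\iff\beta\ge4d+9|\gamma| .$$

If $r<4/9$, the factor exceeds $1$ even when $V$ is confined to an arbitrarily short interval of positive length.

(b) If only $\tau$ varies, then $K(\Theta)=2^{1-2r}$. If only $L$ varies, then $K(\Theta)=2^{2r}$.

(c) If at least two coordinates vary, then $K(\Theta)=\infty$.

Proof. (a) The ratio in (12) equals

$$\frac{2\,\big(8\max_\lambda J_\lambda(V_1,V_2)\big)^{-r}}{V_1^r+V_2^r}.$$

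It is symmetric and scale invariant, so take $V_1=e^{-u}$ and $V_2=e^u$. With $b=1-2\lambda$,

$$J_\lambda=\frac{\cosh u+b\sinh u-e^{bu}}{4\sinh^2u}.$$

The maximum is attained where $e^{bu}=\sinh(u)/u$, and it equals $1/(8M(u))$. This proves the formula for $K(\Theta)$.

As $u\to\infty$ we have $M(u)\sim e^u/8$, which gives the lower bound. The choice $\lambda=1/2$ gives $M(u)\le\cosh^2(u/2)$. The upper bound follows because $y\mapsto y^{2r}$ is subadditive.

By Lemma 9,

$$\log\frac{M(u)^r}{\cosh(ru)}=\frac r2\Big(\frac49-r\Big)u^2+O(u^4).$$

For $r<4/9$ this is positive for all small $u>0$. For $r\ge4/9$, Lemma 9 and the monotonicity of power means give $M(u)\le\cosh^{1/r}(ru)$ for all $u$. Hence $K(\Theta)=1$ in this case.

(b) By Lemma 2(a) the two ratios are

$$2^{1-2r}\,\frac{(\sqrt{\tau_1}+\sqrt{\tau_2})^{2r}}{\tau_1^r+\tau_2^r}\qquad\text{and}\qquad2^{2r}\,\frac{(L_1+L_2)^{1-2r}}{L_1^{1-2r}+L_2^{1-2r}}.$$

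Both fractions are at most $1$, and they tend to $1$ when one argument tends to $0$.

(c) Let $\varepsilon\to0$ in the following pairs.

For $\theta_1=(1,V,\varepsilon)$ and $\theta_2=(\varepsilon,V,1)$ we have $\Delta\ge2V$. For $\theta_1=(1,\varepsilon,\tau)$ and $\theta_2=(\varepsilon,1,\tau)$ we have $\Delta\ge\tau(1-\varepsilon)^2$. In both cases $\Omega$ stays away from $0$, while $\rho^*(\theta_1)+\rho^*(\theta_2)\to0$.

For $\theta_1=(L,\varepsilon,1/\varepsilon)$ and $\theta_2=(L,1,1)$ the values of $\rho^*$ are constant. Here

$$(1-\varepsilon)^2J_\lambda\le1-\varepsilon^\lambda\le\lambda\log(1/\varepsilon),$$

so $\Delta\ge(1-\varepsilon)^2/(\varepsilon\log(1/\varepsilon))\to\infty$. □

We finally return to the criterion (1), in which one estimator has to serve for all $C$.

**Theorem 11.** Let (D) hold for constant sequences, and fix $L$ and $V$. With $a^*$ from (8), every sequence of estimators satisfies

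$$\liminf_{C\to\infty}C^{-1/r}\log\Pi(C)\ge-a^*.$$

For $\widetilde\kappa_n$, which uses $L$ and $V$, the limit exists and equals $-a^*$.

Proof. By Theorem 4(b), only the first assertion needs proof. Since $\Pi$ is nonincreasing, we may assume $\Pi(C)\to0$. Fix $\varepsilon\in(0,1)$ and $C_0>0$ with $\Pi(C_0)<\varepsilon$. Given $C$, Lemma 6 provides a compactly supported $G$ with

$$[G]\le2L,\qquad TG>C+C_0,\qquad \frac f{2V}\int G^2\le(1+\varepsilon)a^*(C+C_0)^{1/r}.$$

Let $h=h_n(1)$. Let $P_1$ and $P_2$ have normal errors with variance $V$ and regression functions $m_{1,2}=\mp\frac12h^\beta G(\cdot/h)$. By (D), their Kullback–Leibler divergence tends to $f\int G^2/(2V)$.

The event $F=\{n^r|\widehat\kappa_n-Tm_1|\le C_0\}$ has $P_1(F)\ge1-\varepsilon$ for large $n$, and $\limsup_n P_2(F)\le\Pi(C)$. By the data processing inequality, the divergence is at least $P_1(F)\log(1/P_2(F))-\log2$. Therefore

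$$(1-\varepsilon)\log\frac1{\Pi(C)}\le(1+\varepsilon)a^*(C+C_0)^{1/r}+\log2 .$$

Let $C\to\infty$ and then $\varepsilon\to0$. □

## 4. DISCUSSION

For $s=0$ the extremal function in the definition of $A$ has the form $(c-\|x\|^\eta)_+$. For Lipschitz functions on the line this gives $r=1/3$ and $A=(3/2)^{1/3}$. The best tail in Theorem 11 is then

$$\Pi(C)=\exp\Big\{-(1+o(1))\frac{fC^3}{6LV}\Big\}.$$

The threshold $4/9$ comes from two opposing effects. Errors with different variance bounds can be told apart to some extent, which helps the statistician. On the other hand, different bounds call for different bandwidths, and this becomes more expensive as $r$ decreases. The estimation of a mean corresponds formally to $r=1/2$, which agrees with [12]. For the value of a regression function on the line, the first effect prevails exactly when $\beta\ge4$.

The factors in Theorem 10(b) involve equal variances only. They are of the kind produced by the between-class modulus of Cai and Low [2] in Gaussian models. The case of varying $V$ and $\tau$ in Theorem 10(c) is a counterpart for regression of the impossibility result in [4].

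The results have the following limits.

- They concern error probabilities that tend to zero. No exact constant is claimed at a fixed level.
- The errors used in Proposition 7 depend on the covariable, as the class of [14] permits. We claim no corresponding lower bound for errors independent of the covariables.
- The estimators are defined by optimization over Hölder classes, and we do not address their computation.

## 5. PROOFS

**Proof of Lemma 2.** Start from

$$R^{1-\lambda}=\frac{\sin\pi\lambda}{\pi}\int_0^\infty\frac R{R+y}\,y^{-\lambda}\,dy .$$

The tangent of $R\mapsto R/(R+y)$ at $R=1$ exceeds this function by $y(R-1)^2/\{(1+y)^2(R+y)\}$. Taking $R=p_2/p_1$, we obtain for all $p_1,p_2>0$

$$J_\lambda(p_1,p_2)=\int_0^\infty\frac{\sigma(dy)}{yp_1+p_2},\qquad\sigma(dy)=\frac{\sin\pi\lambda}\pi\,\frac{y^{1-\lambda}}{(1+y)^2}\,dy.\tag{13}$$

(a) By (13), $J_\lambda$ decreases in each argument. Hence $J_\lambda(V_1,V_2)\le1/(8\min_lV_l)$, and $\Delta>0$. Furthermore, $\Delta$ is nondecreasing in each of $V_1,V_2,\tau_1,\tau_2$. It is homogeneous of degree one in $(V_1,V_2)$ and also in $(\tau_1,\tau_2)$. These properties imply continuity. For $V_1=V_2=V$, minimize $2V\{\tau_1/(1-\lambda)+\tau_2/\lambda\}$ over $\lambda$.

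(b) Write $J=J_\lambda(V_1,V_2)$ and put

$$b_1=J^{-2}\int\frac{y\,\sigma(dy)}{(yV_1+V_2)^2},\qquad b_2=J^{-2}\int\frac{\sigma(dy)}{(yV_1+V_2)^2}.$$

Then $b_1V_1+b_2V_2=1/J$. Schwarz' inequality applied to (13) gives $J_\lambda(p_1,p_2)(b_1p_1+b_2p_2)\ge1$. Minimizing a quadratic in $u$, we find

$$\lambda p_1q_1(u)+(1-\lambda)p_2q_2(u)\ \ge\ \lambda p_1+(1-\lambda)p_2-\frac{(p_1-p_2)^2}{b_1p_1+b_2p_2}\ \ge\ p_1^\lambda p_2^{1-\lambda}.$$

If $q_l(u)\le0$, this fails as $p_l\to\infty$. So both polynomials are positive. The choice $p_l=1/q_l(u)$ finishes the proof. □

**Proof of Proposition 3.** We show that there are $t_0\ge1$, $h_0>0$ and a vague neighbourhood $\mathcal N$ of the measure $f\,dz$ with the following property. Inequality (6), with $t$ in place of $t_n$, holds for every data set with $t\ge t_0$, $h_n(t)\le h_0$ and $\nu_{n,t}\in\mathcal N$. The proposition then follows from (7), since $\mathcal N$ may be taken to involve finitely many functions from $C_{00}$.

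Suppose the claim is false. The vague topology is metrizable, so there is a sequence of counterexamples along which

$$t\to\infty,\qquad h=h_n(t)\to0,\qquad\nu=\nu_{n,t}\to f\,dz,$$

the two parameters converge to points $\theta_1,\theta_2\in\Theta_0$, and

$$\liminf\frac{|Tm_1-Tm_2|}{\psi_n(t)}\ge(1+\varepsilon)\,\Omega(\theta_1,\theta_2).\tag{14}$$

We suppress the index of the sequence. Replacing $t$ by $\lceil t\rceil$ enlarges the sets $\mathcal C_n$ and changes $h$ by a factor tending to $1$. So we may assume that $t$ is an integer. Put

$$H=h^{-\beta}(m_2-m_1)(h\,\cdot).$$

This function is defined on $U/h$, which eventually contains any given ball, and $[H]\le L_1+L_2+o(1)$.

*Step 1: consequences of membership in $\mathcal C_n$.* Fix $\phi\in\Phi$ and write

$$w_i=h^\beta\phi(X_i/h),\qquad u_{li}=w_i\,(Y_i-m_l(X_i)).$$

Since $t=nh^{2\beta+d}$,

$$\sum_iw_i^2=t\int\phi^2d\nu=O(t),\qquad\sum_i(u_{1i}-u_{2i})=t\int\phi H\,d\nu.\tag{15}$$

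For fixed rational $c>1/4$, the sum (4) eventually contains the term with $j=t$ and $(\phi_k,c_k)=(\phi,c)$. The logarithm of its weight is $o(t)$. Therefore

$$\sum_i\log(1+u_{li}+cu_{li}^2)\le cV_l\sum_iw_i^2+\tau_lt+o(t).\tag{16}$$

Add (16) for $\phi$ and $-\phi$ with $c=1$. Since $(1+u+u^2)(1-u+u^2)\ge1+u^2$ and $\min(u^2,1)\le2\log(1+u^2)$, we get

$$\sum_i\min(u_{li}^2,1)=O(t),\qquad l=1,2.\tag{17}$$

*Step 2: elimination of the responses.* Fix a rational $\lambda\in(0,1)$ and put $\overline\tau=\lambda\tau_1+(1-\lambda)\tau_2$. Take $q_1,q_2$ from Lemma 2(b), with $b_1,b_2$ increased to rational numbers. Positivity and the inequality $q_1^\lambda q_2^{1-\lambda}\ge1$ persist.

Apply (16) for $l=1$ to the pair $(\phi/\lambda,\ \lambda b_1/4)$, and for $l=2$ to the pair $(-\phi/(1-\lambda),\ (1-\lambda)b_2/4)$. The second entries exceed $1/4$ because $q_1$ and $q_2$ have no real zero. With $S=(b_1V_1+b_2V_2)/4$ we obtain

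$$\sum_i\big\{\lambda\log q_1(u_{1i})+(1-\lambda)\log q_2(u_{2i})\big\}\le S\sum_iw_i^2+\overline\tau t+o(t).$$

Put $\chi=\lambda\log q_1$. By Lemma 2(b) the left side is at least $\sum_i\{\chi(u_{1i})-\chi(u_{2i})\}$.

The function $\chi'$ is smooth and bounded, and $\chi'(0)=1$. So $|\chi'(u)-1|\le C_1\min(|u|,1)$ for some constant $C_1$. Let $\|H\|_\phi$ be the maximum of $|H|$ on the support of $\phi$. The mean value theorem, Schwarz' inequality, (15) and (17) give

$$\begin{aligned}
\sum_i\big|\chi(u_{1i})-\chi(u_{2i})-(u_{1i}-u_{2i})\big|
&\le C_1h^\beta\|H\|_\phi\sum_i|w_i|\sum_{l=1}^2\min(|u_{li}|,1)\\
&=O\big(th^\beta\|H\|_\phi\big).
\end{aligned}$$

Dividing by $t$, we arrive at

$$\int\phi H\,d\nu\le S\int\phi^2d\nu+\overline\tau+o(1)\,\big(1+\|H\|_\phi\big).\tag{18}$$

*Step 3: passage to the limit.* Let $N=\max_{|\alpha|\le s}|D_\alpha H(0)|$. Suppose $N\to\infty$ along a subsequence. Since $[H]$ is bounded, Taylor's formula shows that, along a further subsequence, $H/N$ converges locally uniformly to a polynomial $p\ne0$. Dividing (18) by $N$ gives $\int\phi p\le0$ for all $\phi\in\Phi=-\Phi$. This forces $p=0$, a contradiction. Hence $N$ is bounded.

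By the Arzelà–Ascoli theorem, a subsequence of $H$ converges locally uniformly, together with its derivatives up to order $s$, to a function $G$ on $\mathbb R^d$ with $[G]\le L_1+L_2$. Pass to the limit in (18), and then let $b_1,b_2$ decrease to the values of Lemma 2(b). With $J=J_\lambda(V_1,V_2)$ this gives

$$f\int\phi G\le\frac f{4J}\int\phi^2+\overline\tau\qquad(\phi\in\Phi).$$

Let $\phi$ be supported in a fixed ball and approach $2JG$ in $L^2$ of that ball. Then let the ball increase to $\mathbb R^d$. It follows that $fJ\int G^2\le\overline\tau$.

Since $\lambda$ was an arbitrary rational number in $(0,1)$, we have $f\int G^2\le\Delta(\theta_1,\theta_2)$. By (2), $f^r|TG|\le\Omega(\theta_1,\theta_2)$. On the other hand,

$$\frac{|Tm_1-Tm_2|}{\psi_n(t)}=f^r|TH|\to f^r|TG| .$$

This contradicts (14). □

**Proof of Theorem 4.** (a) Choose $k$ with $\theta\in[1/k,k]^3$ and $(1+1/k)^2\le1+\varepsilon$. Choose $0<\varepsilon'<1/k$ with $(1+\varepsilon')/(1-\varepsilon')\le1+1/k$. Apply Proposition 3 to $\varepsilon'$ and $\Theta_0=[1/k,k]^3$, and intersect $\mathcal G_n$ with the event $|\widehat\psi_n(t_n)/\psi_n(t_n)-1|\le\varepsilon'$. For large $n$ the resulting event fails with probability at most $\frac12e^{-\tau t_n}$.

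On this event, (6) and (9) show that any two of the intervals defining $I_k$ meet. Compact intervals that meet pairwise have a common point. So $I_k\neq\emptyset$, and therefore $\widehat\kappa_n\in I_k$.

If in addition the true regression function lies in $\mathcal C_n(L,V,\tau t_n)$, then

$$|\widehat\kappa_n-\kappa|\le(1+1/k)\rho(\theta)\widehat\psi_n(t_n)\le(1+\varepsilon)\rho(\theta)\psi_n(t_n).$$

Now (10) follows from (5).

(b) Fix $\varepsilon\in(0,1)$. Apply Proposition 3 to $\Theta_0=\{L\}\times\{V\}\times[\varepsilon,1]$ and a constant integer sequence $t_n=j\ge t_0$. By Lemma 2(a),

$$\Omega\big((L,V,\tau),(L,V,1)\big)=B(1+\sqrt\tau)^{2r}\le B(1+\tau^r).$$

Use this with $\tau=\max(i/j,\varepsilon)$, and note that $\mathcal C_n(L,V,t)$ increases with $t$. With probability tending to one we have, for all $i\le j$,

$$d_{ij}\le(1+\varepsilon)B\big(1+\varepsilon^r+(i/j)^r\big)\psi_n(j),\qquad
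\Big|\frac{\widehat\psi_n(i)}{(i/j)^r\psi_n(j)}-1\Big|\le\varepsilon .$$

The convergence is uniform in $P$, because the exceptional event is contained in one determined by the covariables. These inequalities imply

$$R_j\le\big\{(1+\varepsilon)(1+\varepsilon^r)+2\varepsilon\big\}B\psi_n(j)\le(1+5\varepsilon^r)B\psi_n(j).$$

By (5), $|\widetilde\kappa_n-\kappa|\le R_j$ with probability at least $1-e^{-j}$. Hence $\Pi(C)\le e^{-j}$ whenever $j\ge t_0$ and $C\ge(1+5\varepsilon^r)B(j/f)^r$. Take the largest such $j$, let $C\to\infty$, and then let $\varepsilon\to0$. □

**Proof of Lemma 9.** Put $x=u^2$ and $x_k=x/(k\pi)^2$. The product formula for $\sinh$ gives

$$\Lambda(u)=\sum_{k\ge1}\Big(\frac{2x_k}{1+x_k}+\int_0^1\frac{x_k\,dv}{1+vx_k}\Big).$$

Hence $2\Lambda(u)/x=\mathbb E(1+xZ)^{-1}$ for a bounded random variable $Z\ge0$ with moments

$$\mathbb EZ^j=2\Big(2+\frac1{j+1}\Big)\sum_{k\ge1}(k\pi)^{-2j-2}.$$

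In particular

$$\mathbb EZ=\frac1{18},\qquad\mathbb EZ^2=\frac2{405},\qquad\mathbb EZ^3=\frac1{2100}.$$

Since $M(u)=\frac{\sinh u}{u}\big/\frac{2\Lambda(u)}{x}$, we get $\log M(u)=x/6+x/18+O(x^2)$. This is the first assertion. For the second, write $\ell(u)=\coth u-1/u$.

*The case $u\ge4$.* The function $\ell$ increases, and so does $\Lambda(u)/u=\ell(u)+u^{-1}\int_0^u\ell$. Also $\Lambda(4)>3+\log6.8>4.8$. Thus $\Lambda(u)\ge1.2\,u\ge2^{1/4}u$, and

$$M(u)\le2^{-9/4}e^u\le\cosh^{9/4}(4u/9).$$

*The case $u\le4$.* It suffices to prove the two inequalities

$$\frac{2\Lambda(u)}x\ge\Big(1+\frac x9\Big)^{-1/2},\qquad
\frac{\sinh u}u\Big(1+\frac x9\Big)^{1/2}\le\cosh^{9/4}\frac{4u}9.\tag{19}$$

Let $y=x/9\le16/9$ and $q=\sqrt{1+y}$. By Schwarz' inequality,

$$\frac{2\Lambda(u)}x=1-x\,\mathbb EZ+x^2\,\mathbb E\frac{Z^2}{1+xZ}
\ \ge\ 1-\frac y2+\frac{x^2(\mathbb EZ^2)^2}{\mathbb EZ^2+x\,\mathbb EZ^3}
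\ \ge\ 1-\frac y2+\frac{y^2}{5/2+35y/16}.$$

On the other hand, we have the identity

$$\frac1q=1-\frac y2+\frac{y^2}{2+2y+2q/(q+2)}.$$

So the first inequality in (19) follows from $2q/(q+2)\ge1/2+3y/16$. The left side of this is concave in $y$. At $y=0$ and $y=16/9$ it reads $2/3\ge1/2$ and $10/11\ge5/6$. Hence it holds on the whole interval.

The second inequality in (19) is an equality in the limit $u\to0$. Taking logarithmic derivatives, it is enough to show that

$$\frac{\ell(u)}u+\frac1{9+x}\le\frac{\tanh(4u/9)}u.\tag{20}$$

Lambert's continued fraction for $\tanh$ gives, for $v>0$,

$$v\coth v=1+\frac{v^2}{3+v^2/Q(v)},\qquad5\le Q(v)\le5+\frac{v^2}7 .$$

Use it with $v=u$, and then apply $1/a+1/b\ge9/(4a+b)$. This yields

$$\frac49-\frac{\ell(u)}u-\frac1{9+x}\ \ge\ \frac x{45+30x/7}+\frac x{81+9x}\ \ge\ \frac x{29+61x/21}.$$

For $v=4u/9$ we have $v^2\le256/81$, so $Q(v)\le11/2$. Therefore

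$$\frac49-\frac{\tanh v}u\ \le\ \frac49\cdot\frac{v^2}{3+13v^2/11}=\frac x{2187/64+117x/44}.$$

Finally, for $x\le16$,

$$29+\frac{61x}{21}\le29+2.91x\le34+2.65x\le\frac{2187}{64}+\frac{117x}{44}.$$

This proves (20). □
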